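# How Long Does Shortcut Bias Last? Sharp Lower Bounds in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Hermann, Mobahi, Fel and Mozer found that nonlinear networks over-rely on a shortcut feature whose amplitude is $\alpha$ times that of a core feature. We determine the size and duration of this bias in their Gaussian model, assuming nonnegative feature correlation and Bayes weights. We study kernel gradient flow on the population square loss as $\alpha\to\infty$. A linear network loses its bias in time of order $\alpha^2$. Between times $\alpha^2$ and $\alpha^4$, networks of any fixed depth with bias terms and a smooth activation, such as tanh or GELU, all converge to the same biased classifier. It is the Bayes rule with the shortcut's log-odds $\ell$ replaced by $\sinh\ell$. On a probe window of large radius $R$, removing the bias takes time $\alpha^{\Theta(R^4)}$. Letting $\alpha\to\infty$ and then $R\to\infty$, we find the exact limiting bias along times $\alpha^p$ with $p/R^4\to\lambda$ and $p$ not an even integer. Nonlinearity alone does not force this delay: time $O(\alpha^2)$ suffices for the full ReLU tangent kernel, and for smooth networks under the logistic loss.

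## 1 Introduction

When two features both carry information about a label, a network need not weigh them as a statistician would. Hermann et al. (2024) separated a feature's *predictivity* from its *availability*, one form of which is its amplitude in the input. They defined *shortcut bias* as reliance on the more available feature beyond that of the Bayes classifier. In their experiments, ReLU and tanh networks trained with the square loss had much more bias than linear networks.

Their theory addresses a different quantity. It shows that the ninth derivative of an alignment score distinguishes the two features, for a quadratic approximation of a ReLU kernel and in the limit of vanishing class covariance. They interpret this as evidence that nonlinearity makes shortcut bias unavoidable. We ask how far this conclusion can be strengthened for the bias that their experiments measure.

We work with exact kernels and non-vanishing covariance. Our setting is population kernel gradient flow with a large availability ratio $\alpha$, under the assumptions of Section 3.

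- **An explicit biased classifier.** Under the square loss, smooth networks pass through plateaus that do not depend on depth or activation (Theorem 1). Just after a linear network has reached the Bayes rule, they implement a *sinh rule*, whose bias is positive on every probe window (Theorem 2).
- **A sharp lower bound on training time.** No fixed power of $\alpha$ removes the bias of these networks on all probe windows. For large radius $R$ the required exponent has order $R^4$, and we compute the limiting bias curve on that scale (Theorem 3 and Corollary 1).
- **Examples that delimit the lower bound.** The ReLU kernel of Hermann et al., before approximation, follows exactly the trajectory of a linear model. The full ReLU tangent kernel and the logistic loss also remove the bias in time $O(\alpha^2)$ (Theorem 4).

## 2 Related work

Shortcut learning has been attributed to gradient starvation (Pezeshki et al., 2021) and to margin maximization under cross-entropy (Puli et al., 2023). The effect studied here is caused by the square loss and disappears under cross-entropy. The closest sequel to Hermann et al. is Lim et al. (2025), who remove the small-covariance assumption for linear kernels and study nonlinear networks experimentally. LaBonte and Muthukumar (2026) analyze feature learning when a linear shortcut competes with an XOR signal. In our setting the Bayes boundary is itself linear.

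That smooth kernels fit polynomials to small-scale inputs is known from the *flat limit* (Driscoll and Fornberg, 2002; Barthelmé et al., 2023). Ghosh et al. (2022) prove degree-by-degree learning in high dimension. Karkada et al. (2026) and Wortsman and Loureiro (2025) relate kernel eigenvalues to monomials in the input variances. Theorem 1 is a version of this idea in which only one coordinate becomes flat, so that the limit is a varying-coefficient model (Hastie and Tibshirani, 1993). Our main results, Theorems 2 and 3, concern the signs of the resulting predictors, which spectral estimates do not determine. To our knowledge they are new.

The proofs use the link between complex singularities and Hermite coefficients (Hille, 1940), and a form of the ladder identities for orthogonal polynomials (Chen and Ismail, 1997). Chen and Wu (2026) also exploit weights whose score is a bounded perturbation of a linear function. We prove the versions we need. Theorem 4(b) applies the known fact that the odd part of a bias-free two-layer ReLU network is linear (Basri et al., 2019; Zhang et al., 2025).

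## 3 Data, models, and shortcut bias

**Data.** The label $y$ is uniform on $\{\pm1\}$, and the latent features $z=(z_s,z_c)$ satisfy

$$z\mid y\sim\mathcal N(y\mu,\Sigma),\qquad \mu=(\mu_s,\mu_c),\qquad \Sigma=\begin{pmatrix}1&\sigma\\ \sigma&1\end{pmatrix}.$$

We assume throughout that

$$0<\mu_s\le\mu_c,\qquad 0\le\sigma<1,\qquad \sigma\mu_c\le\mu_s. \tag{1}$$

The Bayes weights $\beta=\Sigma^{-1}\mu$ then satisfy $0\le\beta_s\le\beta_c$. At the defaults of Hermann et al. (core predictivity $0.9$ and $\sigma=0.6$), condition (1) covers shortcut predictivities from $0.78$ to $0.9$.

The input is $x=(z_s,z_c/\alpha)$, so the shortcut is held at unit scale. An orthonormal embedding into $\mathbb R^d$ leaves our kernels unchanged. Put

$$a=\mu_sz_s,\qquad u=\frac{z_c-\sigma z_s}{\sqrt{1-\sigma^2}},\qquad \nu=\frac{\mu_c-\sigma\mu_s}{\sqrt{1-\sigma^2}}.$$

The log-odds given the shortcut alone is $2a$, and $u\mid(y,z_s)\sim\mathcal N(y\nu,1)$. Hence

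$$f^*(z):=\mathbb E[y\mid z]=\tanh(a+\nu u)=\tanh(\beta\cdot z).$$

**Models.** We use the neural tangent kernel $K=\Theta_L$ of a fully connected network with bias terms, activation $\phi$, and $L\ge1$ hidden layers (Jacot et al., 2018). Starting from $\Lambda_0=\Theta_0=1+\langle x,x'\rangle$, it is defined by

$$\Lambda_l=1+\mathbb E[\phi(g)\phi(g')],\qquad \Theta_l=\Lambda_l+\Theta_{l-1}\,\mathbb E[\phi'(g)\phi'(g')].$$

Here $g,g'$ are the values at $x,x'$ of a centered Gaussian process with covariance $\Lambda_{l-1}$.

We call the network **smooth** if:

- $\phi$ is infinitely differentiable and not affine;
- each derivative $\phi^{(j)}$ with $j\ge1$ is bounded;
- $\mathbb E\phi'(rG)>0$ for all $r\ge1$, where $G$ is standard normal.

Examples are tanh, erf, softplus, GELU and SiLU.

**Training.** Write $L^2$ for the square-integrable functions under the law of $z$, and let $Tg(z)=\mathbb E_{z'}[K(x,x')g(z')]$. Kernel gradient flow on the population square loss, started from the zero function, gives

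$$f_t=(I-e^{-tT})f^*.$$

We write $A\ll B$ if $A/B\to0$ as $\alpha\to\infty$, with the network and the latent distribution fixed.

**Assessing bias.** Probes are uniform on $Q_R=[-R\mu_s,R\mu_s]\times[-R\mu_c,R\mu_c]$. Hermann et al. use a grid on $Q_3$. Their reliance score, normalized to $[-1,1]$, and their bias are

$$\operatorname{rel}_R(f)=\big|\operatorname{avg}_{Q_R}\operatorname{sign}(fz_s)\big|-\big|\operatorname{avg}_{Q_R}\operatorname{sign}(fz_c)\big|,\qquad \operatorname{bias}_R(f)=\operatorname{rel}_R(f)-\operatorname{rel}_R(f^*).$$

The largest possible bias is attained by the classifier $\operatorname{sign}z_s$. By Appendix B, it equals

$$B_{\max}=2-\frac{\beta_s\mu_s}{\beta_c\mu_c}\in[1,2].$$

## 4 Theoretical account

All proofs are in the Supplementary Material.

### 4.1 Plateaus and the sinh rule

Let $V_k\subset L^2$ be the closed subspace of functions that, for almost every $z_s$, are polynomials of degree at most $k$ in $z_c$. Let $F_k$ be the projection of $f^*$ onto $V_k$. Thus $F_k(z_s,\cdot)$ is the degree-$k$ least-squares regression of $y$ on $z_c$, conditional on $z_s$.

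**Theorem 1.** *Fix $k\ge0$ and a smooth network. If $\alpha^{2k}\ll t\ll\alpha^{2k+2}$, then $f_t\to F_k$ in $L^2$, and $\operatorname{bias}_R(f_t)\to\operatorname{bias}_R(F_k)$ for every $R>0$.*

*The same conclusions hold with $k=1$ and $\alpha^2\ll t\ll\alpha^3$ for the kernel $\mathbb E[(w_0+w\cdot x)_+(w_0+w\cdot x')_+]$, where $(w_0,w)\sim\mathcal N(0,I_3)$.*

Up to a factor of two, the last kernel is the ReLU kernel of Hermann et al. with a bias term added. It describes training only the output layer.

By the first plateau after time $\alpha^2$, the network can use every linear function of the core feature. Its classifier is nevertheless biased.

**Theorem 2.** *The plateau with $k=1$ is*

$$F_1(z)=\frac{\tfrac12\sinh(2a)+\nu u}{\cosh^2a+\nu^2}.$$

*Wherever $F_1$ and $f^*$ have opposite signs, $F_1$ agrees with $z_s$ and disagrees with $z_c$. For every $R>0$,*

$$\operatorname{bias}_R(F_1)=\frac{2}{R^2\mu_s\mu_c}\int_0^{R\mu_s}\min\left\{\frac{\sinh(2\mu_ss)-2\mu_ss}{2\beta_c},\ R\mu_c-\frac{\beta_s}{\beta_c}s\right\}ds>0 .$$

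The Bayes rule thresholds $2a+2\nu u$, whereas the network thresholds $\sinh(2a)+2\nu u$. The reason is that the network can fit a separate slope in $u$ for each value of the shortcut. Where the shortcut is confident, the label is almost constant and that slope is exponentially small. A linear network must use one slope everywhere, which protects it from this error.

For $R=3$, $\sigma=0.6$ and predictivities $0.85$ and $0.9$, the formula gives a bias of about $0.99$, against $B_{\max}\approx1.67$.

### 4.2 How long the bias lasts

Let $p>0$ not be an even integer. By Theorem 1, every smooth network has the same limit

$$B_R(p):=\lim_{\alpha\to\infty}\operatorname{bias}_R(f_{\alpha^p})=\operatorname{bias}_R(F_{\lfloor p/2\rfloor}).$$

For $\lambda\ge0$, define

$$\omega_\lambda(s)=\sqrt{(1-\sigma^2)\Big(\frac{\mu_s^2s^2}{\nu^2}+\frac{\pi\sqrt{2\lambda}}{\nu}\Big)},\qquad b(\lambda)=\frac1{\mu_s\mu_c}\int_0^{\mu_s}\big(\mu_c+\sigma s-\omega_\lambda(s)\big)_+\,ds .$$

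**Theorem 3.** *Let $R\to\infty$, with $p=p(R)>0$ never an even integer.*

*(a) If $p=o(R/\log R)$, then $B_R(p)\to B_{\max}$.*

*(b) If $p/R^4\to\lambda\in(0,\infty)$, then $B_R(p)\to b(\lambda)$.*

*The function $b$ is continuous and nonincreasing, with $b(0)=B_{\max}/2$. It is positive exactly when*

$$\lambda<\lambda_*:=\frac{\nu^2}{2\pi^2}\left(\max_{0\le s\le\mu_s}\Big[\frac{(\mu_c+\sigma s)^2}{1-\sigma^2}-\frac{\mu_s^2s^2}{\nu^2}\Big]\right)^2 .$$

For $\sigma=0$, the critical exponent is $\lambda_*R^4=\mu_c^6R^4/(2\pi^2)$. Availability sets the base of the training time, while predictivity and the probe range set its exponent.

The two parts describe different behavior. In (a), the network follows the shortcut on almost all probes. In (b), it agrees with the Bayes rule on almost all probes satisfying

$$u^2-a^2/\nu^2<\pi\sqrt{2p}/\nu .$$

This region contains every probe whose shortcut evidence $|a|$ exceeds its core evidence $|\nu u|$. Outside it, the prediction oscillates and is correct half of the time. The last probes to be learned are therefore those on which the core evidence is most decisive.

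The next statement accounts for all times, including transitions between plateaus. Define the settling time

$$t_\delta(\alpha,R)=\sup\{t>0:|\operatorname{bias}_R(f_t)|>\delta\}.$$

**Corollary 1.** *For $0<\delta<1/2$, there are $c,C,R_0>0$, depending only on $\delta,\mu,\sigma$, with the following property. For every smooth network, every $R\ge R_0$, and all sufficiently large $\alpha$,*

$$\alpha^{cR^4}\le t_\delta(\alpha,R)\le\alpha^{CR^4}.$$

### 4.3 Where the lower bound stops

**Theorem 4.** *Fix $R>0$. In each of the following cases, $\operatorname{bias}_R(f_t)\to0$ whenever $t\gg\alpha^2$.*

*(a) The kernel is $\langle x,x'\rangle$. In this case the bias also tends to $B_{\max}$ when $1\ll t\ll\alpha^2$.*

*(b) The kernel is the bias-free ReLU kernel of Hermann et al.,*

$$\|x\|\|x'\|\,\kappa\Big(\frac{\langle x,x'\rangle}{\|x\|\|x'\|}\Big),\qquad \kappa(v)=\frac{v(\pi-\arccos v)+\sqrt{1-v^2}}{\pi}.$$

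*For every $\alpha$ and $t$, its predictor equals that of (a) at time $t/2$.*

*(c) The kernel is $\Theta_L$ with ReLU activation, for any fixed $L\ge1$.*

*(d) The network is smooth, and $f_t$ is its population kernel gradient flow from zero for the logistic loss.*

Thus $t_\delta=O(\alpha^2)$ in all four cases. For $\delta<1$, this order is exact in (a) and (b). Part (b) is consistent with the sensitivity theorem of Hermann et al., but shows that their sensitivity criterion does not imply more bias than a linear model has.

## 5 Conclusion

For smooth activations under the square loss, nonlinearity produces a bias that has a closed form and far outlasts that of a linear model. The same conclusion is false for nonlinear networks in general, and it is false under the logistic loss.

These results concern infinite width and population training. Theorem 2 applies to every probe window. Theorem 3 takes $\alpha\to\infty$ before $R\to\infty$, and concerns probes far in the tails of the training distribution. We do not claim its constants for finite networks or moderate $\alpha$. Since the plateaus do not depend on depth, they also do not explain the depth effect that Hermann et al. observed.

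# Supplementary Material

## A Proof of the Plateau Theorem

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. Define $S:\mathcal H\to L^2$ by $S\theta(z)=\theta(z_s,z_c/\alpha)$, so that $T=SS^*$. Given $t=t(\alpha)$, call $g\in L^2$ *reachable* if $S\theta_\alpha\to g$ for some $\theta_\alpha\in\mathcal H$ with $\|\theta_\alpha\|^2\ll t$. The reachable functions form a linear space.

**Lemma 1.** *Let $V\subset L^2$ be a closed subspace with projection $\Pi$. Suppose that its reachable elements are dense in it and that $t\|S^*(I-\Pi)\|^2\to0$. Then $f_t\to\Pi f^*$.*

*Proof.* For $g\perp V$, the inequality $(1-e^{-v})^2\le v$ gives

$$\|(I-e^{-tT})g\|^2\le t\|S^*g\|^2\to0.$$

For reachable $g$, the bound $\|e^{-tT}S\|^2=\|Te^{-2tT}\|\le1/t$ gives

$$\|e^{-tT}g\|\le\|g-S\theta_\alpha\|+\|\theta_\alpha\|/\sqrt t\to0.$$

Since $e^{-tT}$ is a contraction, the second limit extends to all $g\in V$. Apply the two limits to $(I-\Pi)f^*$ and $\Pi f^*$. ∎

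We verify the hypotheses for $V=V_k$.

**Higher degrees are not learned.** Call a map from $\mathbb R^2$ to a Banach space *tame* if it is smooth and it and each of its derivatives grow at most polynomially. The kernel $\Lambda_0=\Theta_0$ has the tame feature map $(1,x)$.

Suppose that $\Lambda_{l-1}$ and $\Theta_{l-1}$ have tame feature maps. Composing the first with an isonormal Gaussian process gives a process $g(x)$ with covariance $\Lambda_{l-1}$. By equivalence of Gaussian moments, $g$ is tame in $L^q(\Omega)$ for every $q<\infty$. The chain rule and Hölder's inequality show that $\phi\circ g$ and $\phi'\circ g$ are tame in $L^2(\Omega)$. Direct sums and tensor products preserve tameness. By induction, $K$ has a tame feature map $\Phi$.

Now $\|S^*g\|=\|\mathbb E[g(z)\Phi(z_s,z_c/\alpha)]\|$. If $g\perp V_k$, the degree-$k$ Taylor polynomial of $\Phi$ in its second argument contributes zero. Cauchy–Schwarz applied to the remainder gives

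$$\|S^*g\|\le C\alpha^{-k-1}\|g\|.$$

This suffices when $t\ll\alpha^{2k+2}$.

**Lower degrees are learned.** For a function $\psi$, put $K_\psi(x,x')=\mathbb E[\psi(w_0+w\cdot x)\psi(w_0+w\cdot x')]$. Write $\succeq$ for the positive semidefinite order on kernels.

At layer $l$, we have $\mathbb E[\phi'(g)\phi'(g')]\succeq M_l(x)M_l(x')$, where $M_l(x)=\mathbb E\phi'(g)$. By the Schur product theorem,

$$K\succeq M(x)M(x')K_\phi\quad\text{and}\quad K\succeq M(x)M(x')K_{\phi'},\qquad M=\prod_{l=2}^LM_l. \tag{2}$$

The function $M$ is continuous, bounded and positive. It follows that

$$\theta(x)=M(x)\,\mathbb E[A(w_0,w)\phi(w_0+w\cdot x)]$$

lies in $\mathcal H$, with $\|\theta\|^2\le\mathbb EA^2$.

Take $A=\alpha^jA_0(w_0,w_1)\mathrm{He}_j(w_2)$, where $j\le k$, $A_0$ is bounded, and $\mathrm{He}_j$ is the monic Hermite polynomial. Then $\|\theta\|^2=O(\alpha^{2k})\ll t$. Gaussian integration by parts and dominated convergence give

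$$S\theta=M(x)z_c^j\,\mathbb E[A_0\phi^{(j)}(w_0+w\cdot x)]\ \longrightarrow\ M(z_s,0)z_c^j\,\mathbb E[A_0\phi^{(j)}(w_0+w_1z_s)]\quad\text{in }L^2.$$

Suppose that $F\in V_k$ is orthogonal to all these limits. Let $\psi_j(s)$ be $M(s,0)\,\mathbb E[Fz_c^j\mid z_s=s]$ multiplied by the density of $z_s$. By Cauchy–Schwarz, $\int|\psi_j(s)|e^{c|s|}ds<\infty$ for all $c$. Orthogonality and continuity give

$$\int\psi_j(s)\,\phi^{(j)}(w_0+w_1s)\,ds=0\qquad\text{for all }w_0,w_1. \tag{3}$$

Differentiating $n$ times in $w_1$ at zero yields $\phi^{(j+n)}(w_0)\int s^n\psi_j=0$. A non-affine function with bounded derivative is not a polynomial, so every moment of $\psi_j$ vanishes. Its Fourier transform is entire, and hence $\psi_j=0$.

Thus $\mathbb E[Fz_c^j\mid z_s]=0$ for all $j\le k$, which forces $F=0$. The reachable elements of $V_k$ are therefore dense whenever $t\gg\alpha^{2k}$, and Lemma 1 applies.

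**The ReLU kernel.** Put $g=w_0+w_1z_s$ and $v=w_2z_c/\alpha$. Then

$$\big|(g+v)_+-g_+-v\mathbf 1_{g>0}\big|\le|v|\mathbf 1_{|g|\le|v|}.$$

For fixed $z$, the variable $g$ is independent of $v$ and has density at most $1/2$. The mean square of this remainder is therefore $O(|z_c|^3\alpha^{-3})$. Hence $\|S^*(I-\Pi)\|^2=O(\alpha^{-3})$ for $V=V_1$.

The construction of reachable functions works with $M=1$ and $j\le1$. Equation (3) at $w_1=1$, differentiated in $w_0$ when $j=0$, says that $\psi_j$ integrates to zero on every right half-line. Again $\psi_j=0$.

**Convergence of the bias.** Convergence in $L^2$ implies convergence in measure on $Q_R$. For $z_s\ne0$, the polynomial $F_k(z_s,\cdot)$ has conditional mean $\tanh a\ne0$. So $F_k\neq0$ almost everywhere, and the signs also converge in measure. ∎

## B Proof of the Sinh Rule

Conditionally on $z_s$,

$$\mathbb Ey=\tanh a,\quad \mathbb Eu=\nu\tanh a,\quad \operatorname{Cov}(y,u)=\nu\operatorname{sech}^2a,\quad \operatorname{Var}u=1+\nu^2\operatorname{sech}^2a.$$

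Substituting into $F_1=\mathbb Ey+\operatorname{Cov}(y,u)(u-\mathbb Eu)/\operatorname{Var}u$ gives the stated formula.

By symmetry, $f^*$ and all $F_k$ are odd in $z$, so it suffices to average over $z_s>0$. There, $f^*$ and $F_1$ have the signs of $z_c+\tau_*$ and $z_c+\tau_1$ respectively, where

$$\tau_*=\frac{\beta_s}{\beta_c}z_s\ge0,\qquad \tau_1=\tau_*+\frac{\sinh 2a-2a}{2\beta_c}>\tau_* .$$

They have opposite signs only when $-\tau_1<z_c<-\tau_*$. On that set, $F_1>0$ and $z_c<0$.

A rule $\operatorname{sign}(z_c+\tau(z_s))$ with $\tau\ge0$ has alignments $A$ with the shortcut and $1-A$ with the core feature, where

$$A=\operatorname{avg}_{0<z_s<R\mu_s}\min\{1,\tau/(R\mu_c)\}.$$

Its reliance is $2A-1$. By (1), $\tau_*\le R\mu_c$ on the window. Subtracting the two reliances proves Theorem 2. The same computation gives $\operatorname{rel}_R(f^*)=\beta_s\mu_s/(\beta_c\mu_c)-1$, and hence the value of $B_{\max}$. ∎

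## C Polynomial Regression at a Fixed Shortcut Value

Fix $z_s$ and write

$$u_0=-a/\nu,\qquad h=\frac{\pi}{2\nu},\qquad f(u)=\tanh(\nu(u-u_0)),\qquad q(u)=(u-u_0)^2+h^2.$$

The zeros of $q$ are the two poles of $f$ nearest to the real axis. With $\gamma$ the standard normal density, the conditional density of $u$ is

$$m(u)=e^{-\nu^2/2}\,\gamma(u)\,\frac{\cosh(a+\nu u)}{\cosh a}.$$

Uniformly in $a$, it satisfies

$$\log m(u)=-u^2/2+O(1+|u|),\qquad W(u):=-m'(u)/m(u)=u-\nu f(u). \tag{4}$$

Unless stated otherwise, norms in this appendix are in $L^2(m)$. Let $\mathcal E_k(g)$ be the distance from $g$ to the polynomials of degree at most $k$. Asymptotic statements refer to the regime

$$R\to\infty,\qquad u_0=O(R),\qquad k\asymp R^4. \tag{5}$$

We first find the norm of the error $f-F_k$. We then show that the error spreads across the probe window and oscillates evenly.

### C.1 The size of the error

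**Lemma 2.** *There are $c,C>0$ such that $\mathcal E_k(f)\le Ce^{-c\sqrt k}$ for all $k$ and $u_0$. Under (5),*

$$\log\mathcal E_k(f)=-\frac{u_0^2}4-h\sqrt k+o(R^2),\qquad \log\mathcal E_k(qf)\le-\frac{u_0^2}4-3h\sqrt k+o(R^2).$$

*Proof.* By (4), $m$ is bounded below by a constant multiple of the $\mathcal N(0,\tau^2)$ density for each $\tau<1$. It is bounded above by such a multiple for each $\tau>1$. The constants do not depend on $a$. Rescaling $u$ by $\tau$ replaces $(u_0,h)$ by $(u_0/\tau,h/\tau)$. Letting $\tau\to1$ after $R\to\infty$, we see that it suffices to prove the lemma with $\gamma$ in place of $m$.

*Upper bounds.* Let $g_1(v)=\tanh\nu v$ and $g_3(v)=(v^2+h^2)\tanh\nu v$. Away from the origin, the Fourier transform of $g_1$ is $-i\pi/(\nu\sinh h\xi)$. Since

$$(h^2-\partial_\xi^2)\frac1{\sinh h\xi}=-\frac{2h^2}{\sinh^3h\xi},$$

the transform of $g_j$ is there a constant multiple of $(\sinh h\xi)^{-j}$, for $j\in\{1,3\}$.

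For $n\ge3$, the derivative $g_j^{(n)}$ is a Schwartz function. The $n$th orthonormal Hermite coefficient of $g_j(\cdot-u_0)$ is $c_n=(n!)^{-1/2}\mathbb Eg_j^{(n)}(G-u_0)$. Fourier inversion gives

$$|c_n|\le\frac C{\sqrt{n!}}\left|\int_0^\infty\frac{\xi^ne^{-\xi^2/2-i\xi u_0}}{(\sinh h\xi)^j}\,d\xi\right|.$$

For $n>k$, rotate the contour to $\xi=re^{i\psi}$, where $\sin\psi=-u_0/(2\sqrt n)=o(1)$. No pole is crossed. Fix $\eta\in(0,1)$. Since $|\sinh h\xi|\ge\sinh(hr\cos\psi)$, for large $R$ we have

$$|\sinh h\xi|^{-j}\le C_\eta r^{-j}e^{-(1-\eta)jhr}.$$

Put $N=n-j+1$ and $D=u_0^2/(2\sqrt n)+(1-\eta)jh$, so that $D=O(1)$. The integral is at most

$$C_\eta\int_0^\infty r^{N-1}e^{-r^2\cos(2\psi)/2-Dr}\,dr\le C_\eta(\cos2\psi)^{-n/2}\,2^{N/2-1}\Gamma(N/2)\,\mathbb Ee^{-D\chi_N},$$

where $\chi_N$ is the length of a standard Gaussian vector in $\mathbb R^N$. We estimate the three factors.

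- Since $\cos2\psi=1-u_0^2/(2n)$ and $u_0^4/n=O(1)$, we have $(\cos2\psi)^{-n/2}=e^{u_0^2/4+O(1)}$.
- Stirling's formula gives $2^{N/2-1}\Gamma(N/2)\le C\sqrt{n!}$.
- Gaussian concentration and $\mathbb E\chi_N\ge\sqrt{N-1}$ give $\mathbb Ee^{-D\chi_N}\le e^{-D\sqrt{N-1}+D^2/2}\le Ce^{-D\sqrt n}$.

Therefore

$$|c_n|\le C_\eta\exp\big(-u_0^2/4-(1-\eta)jh\sqrt n\big).$$

Summing squares over $n>k$ and letting $\eta\to0$ proves both asymptotic upper bounds. Taking instead $\psi=0$, $j=1$ and $D=h/2$ gives $|c_n|\le Ce^{-h\sqrt n/2}$ for every $u_0$. This proves the uniform bound.

*Lower bound.* Put $\xi_0=(1+\eta)\sqrt k$, $\zeta=u_0/2+i\xi_0$, and $g(u)=e^{\zeta u}$. In $\int fg\gamma$, shift the contour to $\operatorname{Im}u=2Jh$, for a fixed integer $J$.

The poles crossed are $u_0+ijh$ with $j<2J$ odd. Each contributes a term of modulus $C_je^{-jh\xi_0}$, where $C_j>0$ does not depend on $R$. Since $f$ has period $2ih$, the shifted integral is $O(e^{u_0^2/8-2Jh\xi_0})$. By (5), the first pole dominates when $J$ is large enough, so

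$$\Big|\int fg\gamma\Big|\ge ce^{-h\xi_0}.$$

In $L^2(\gamma)$ we have $\|g\|=e^{u_0^2/4}$, and the Hermite coefficients of $g$ are $e^{\zeta^2/2}\zeta^n/\sqrt{n!}$. Its projection $g_{\le k}$ onto degrees at most $k$ thus satisfies

$$\|g_{\le k}\|^2=\|g\|^2\,\Pr\big(\mathrm{Poisson}(|\zeta|^2)\le k\big)\le\|g\|^2e^{-c_\eta k}.$$

Because $\|f\|\le1$, we also have $|\int fg\gamma|\le\mathcal E_k(f)\|g\|+\|g_{\le k}\|$. Hence

$$\mathcal E_k(f)\ge ce^{-u_0^2/4-(1+\eta)h\sqrt k}-e^{-c_\eta k/2}.$$

The last term is negligible under (5). Let $\eta\to0$. ∎

### C.2 Oscillation of the orthogonal polynomials

Let $P_n$ be the orthonormal polynomials of $m$, with recurrence

$$uP_n=r_{n+1}P_{n+1}+d_nP_n+r_nP_{n-1},\qquad r_n>0. \tag{6}$$

Consecutive polynomials have no common zero. We may therefore write $(P_n,P_{n-1})=\varrho\,(\sin\vartheta,\cos\vartheta)$, with $\varrho>0$ and $\vartheta$ smooth.

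**Lemma 3.** *Fix $C_0$ and let $n\asymp R^4$. Uniformly in $a$ and in $|v|\le C_0R$,*

$$\vartheta'(v)=(1+o(1))\sqrt n,\qquad \varrho(v)\ge e^{v^2/4-O(R)}.$$

*Proof.* For every polynomial $Q$, integration by parts gives

$$\int Q'm=\int QWm. \tag{7}$$

Taking $Q=P_j^2$ yields $|d_j|\le\nu$. Taking $Q=P_jP_{j-1}$ yields $|r_j-j/r_j|\le\nu$, and therefore $|r_j-\sqrt j|\le\nu$.

*Little mass lies near the window.* Let $I=[-2C_0R,2C_0R]$. For $j=n+O(1)$, equation (6) gives

$$\|(P_{j+1}+P_{j-1})\mathbf 1_I\|=O(R/\sqrt n)=o(1).$$

For fixed $J$, it follows that $P_n$ differs from $J^{-1}\sum_{i=0}^{J-1}(-1)^iP_{n+2i}$ by $o(1)$ in $L^2(I,m)$. This average has norm $J^{-1/2}$ on the whole line. Since $J$ is arbitrary, $\|P_n\mathbf 1_I\|\to0$. The same holds for $P_{n-1}$.

The divided difference $f[u,v]=(f(u)-f(v))/(u-v)$ lies between $0$ and $\min\{\nu,2/|u-v|\}$. Splitting the integral over $I$ and its complement gives

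$$\sup_{|v|\le C_0R}\int f[u,v]\,\varrho(u)^2m(u)\,du=o(1). \tag{8}$$

*The phase.* Fix $v$, and put

$$\mathcal K(u)=\sum_{j<n}P_j(v)P_j(u),\qquad \Delta(u)=P_n(v)P_{n-1}(u)-P_{n-1}(v)P_n(u).$$

The Christoffel–Darboux formula states that $(v-u)\mathcal K(u)=r_n\Delta(u)$. In particular, $\mathcal K(v)=r_n\varrho(v)^2\vartheta'(v)$.

Apply (7) to $Q=(u-v)\mathcal K^2$. By the reproducing property, $\int\mathcal K^2m=\mathcal K(v)$ and $\int(u-v)\mathcal K'\mathcal Km=0$. On the right side, write $W(u)=W(v)+(u-v)(1-\nu f[u,v])$. This gives

$$\mathcal K(v)=r_n^2\int(1-\nu f[u,v])\Delta(u)^2m(u)\,du-r_nW(v)P_n(v)P_{n-1}(v).$$

Here $\int\Delta^2m=\varrho(v)^2$, $\Delta(u)^2\le\varrho(v)^2\varrho(u)^2$, and $W(v)=O(R)=o(r_n)$. By (8),

$$\mathcal K(v)=(1+o(1))\,r_n^2\varrho(v)^2. \tag{9}$$

This proves the claim about $\vartheta'$.

*The amplitude.* Let $Q$ be the degree-$(n-1)$ Taylor polynomial of $u\mapsto e^{vu/2}$ at zero. Since $v^2=o(n)$, we have $Q(v)\ge e^{v^2/2}/2$. Also $|Q(u)|\le e^{|vu|/2}$, so $\|Q\|^2\le2e^{v^2/2+\nu|v|}$. By Cauchy–Schwarz,

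$$\mathcal K(v)\ge Q(v)^2/\|Q\|^2\ge e^{v^2/2-\nu|v|}/8.$$

Combine this with (9). ∎

### C.3 The sign of the regression polynomial

**Lemma 4.** *Assume (5), and fix $\eta,C_0>0$. Let $J\subset[-C_0R,C_0R]$ be an interval of length $\asymp R$.*

*(i) If $u^2-u_0^2\le4h\sqrt k-\eta R^2$ on $J$, then $\operatorname{sign}F_k=\operatorname{sign}f$ on $J$, outside a set of length $o(R)$.*

*(ii) If $u^2-u_0^2\ge4h\sqrt k+\eta R^2$ on $J$, then $\int_J\operatorname{sign}F_k\,du=o(R)$.*

*Proof.* Put $E=f-F_k$ and $\varepsilon=\|E\|=\mathcal E_k(f)$. For any $g\in L^2(m)$, Markov's inequality and (4) give

$$|g(u)|\le\|g\|\,m(u)^{-1/2}=\|g\|\,e^{u^2/4+O(R)} \tag{10}$$

on $J$, outside a set of length at most $1$.

In case (i), Lemma 2 and (10) give $E=o(1)$ outside that set. Since $|f|\ge\tanh\nu$ for $|u-u_0|\ge1$, the claim follows.

For (ii), let $Y$ be the projection of $qE$ onto the polynomials of degree at most $k+2$. Since $qF_k$ is such a polynomial, Lemma 2 gives, for large $R$,

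$$\|qE-Y\|=\mathcal E_{k+2}(qf)\le\varepsilon e^{-h\sqrt k}. \tag{11}$$

As $q\ge h^2$, it follows that $\|Y\|\ge h^2\varepsilon/2$.

The function $qE$ is orthogonal to all polynomials of degree at most $k-2$. Thus $Y$ is a combination of $P_{k-1},\dots,P_{k+2}$. Using (6) to eliminate the first and last of these gives

$$Y(u)=\big\langle\mathbf c(u),\,(P_{k+1}(u),P_k(u))\big\rangle,\qquad \mathbf c(u)=\mathbf c_0+u\mathbf c_1\in\mathbb R^2.$$

Since $\|uP_k\|$ and $\|uP_{k+1}\|$ are $O(\sqrt k)$, we have $|\mathbf c_0|+|\mathbf c_1|\ge c\varepsilon/\sqrt k$.

If $|\mathbf c_1|\le|\mathbf c_0|/(2C_0R)$, then $|\mathbf c|\ge|\mathbf c_0|/2$ on $J$. Otherwise, $|\mathbf c|\ge|\mathbf c_1|$ outside an interval of length $2$. In either case, after removing at most one such interval from $J$,

$$|\mathbf c(u)|\ge\frac{c\,\varepsilon}{R\sqrt k}. \tag{12}$$

On each remaining interval, write $\mathbf c=|\mathbf c|(\cos\chi,\sin\chi)$. Because $\mathbf c$ is affine, $\chi$ has total variation at most $\pi$. With $n=k+1$ in Lemma 3,

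$$Y=|\mathbf c|\,\varrho\,\sin(\vartheta+\chi),\qquad \sqrt k=(\vartheta+\chi)'-\chi'+o(\sqrt k).$$

Multiply the second identity by $e^{ij(\vartheta+\chi)}$ and integrate. For each fixed integer $j\ne0$, this gives $\int e^{ij(\vartheta+\chi)}du=o(R)$. By Weyl's criterion, $\vartheta+\chi$ is asymptotically uniform modulo $2\pi$. Consequently $\int_J\operatorname{sign}Y=o(R)$, and $|\sin(\vartheta+\chi)|\ge1/R$ outside a set of length $o(R)$.

Outside a set of length $o(R)$, Lemma 3 and (10)–(12) now give

$$|Y|\ge\varepsilon e^{u^2/4-O(R)},\qquad |qE-Y|\le\varepsilon e^{u^2/4-h\sqrt k+O(R)}.$$

Since $\sqrt k\asymp R^2$, the error $E$ has the sign of $Y$ there. Since $q=O(R^2)$, Lemma 2 also gives

$$|E|\ge\exp\Big(\frac{u^2-u_0^2}4-h\sqrt k-o(R^2)\Big)\to\infty.$$

As $|f|\le1$, we conclude that $\operatorname{sign}F_k=-\operatorname{sign}Y$ outside a set of length $o(R)$. ∎

## D Proof of the Training-Time Bounds

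Write $z=R(s,v)$ and $k=\lfloor p/2\rfloor$. By oddness, we may restrict to $0<s\le\mu_s$. We find the limits of the two alignments at each fixed $s$, and then apply dominated convergence.

**Theorem 3(a).** Conditionally on $z_s$, the polynomial $F_k-1$ is the projection of $y-1$. Hence

$$\|F_k-1\|_{L^2(m)}^2\le4\Pr(y=-1\mid z_s)\le4e^{-2a}.$$

Since $a>0$, we have $m(u)\ge\gamma(u-\nu)/2$. The identity $\mathrm{He}_j(r)=\mathbb E(r+iG)^j$ gives

$$\frac{|\mathrm{He}_j(r)|}{\sqrt{j!}}\le\frac{(|r|+\sqrt j)^j}{\sqrt{j!}}\le e^{j/2}(1+|r|)^j.$$

Expand $F_k-1$ in Hermite polynomials of $u-\nu$ and apply Cauchy–Schwarz. On the probe window,

$$|F_k-1|\le\sqrt{8(k+1)}\,(CR)^ke^{-\mu_ssR}.$$

This tends to zero when $k\log R=o(R)$. The reliance therefore tends to $1$, and the bias tends to $B_{\max}$.

**Theorem 3(b).** Here $k/R^4\to\lambda/2$, so $4h\sqrt k/R^2\to\pi\sqrt{2\lambda}/\nu$. In the limit, the inequality $u^2-u_0^2<4h\sqrt k$ becomes $|v-\sigma s|<\omega_\lambda(s)$. Put

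$$\tau=\frac{\beta_s}{\beta_c}s,\qquad l_\pm=\min\{\mu_c,\ \omega_\lambda(s)\pm\sigma s\}.$$

Since $\omega_0(s)=\mu_ss/\beta_c$ and $\mu_s=\beta_s+\sigma\beta_c$, we have $\omega_0(s)-\sigma s=\tau$. Together with (1), this gives $0\le\tau\le l_-\le l_+$.

By Lemma 4, as a function of $v\in[-\mu_c,\mu_c]$, the classifier $\operatorname{sign}F_k$ converges weakly to

$$\operatorname{sign}(v+\tau)\,\mathbf 1_{[-l_-,\,l_+]}(v).$$

The integrals of this limit against $1$ and against $\operatorname{sign}v$ are

$$l_+-l_-+2\tau\qquad\text{and}\qquad l_++l_--2\tau.$$

Both are nonnegative, so the absolute values in the reliance have no effect in the limit. Their difference is $4\tau-2l_-$. For the Bayes rule, the difference is $4\tau-2\mu_c$. Subtracting and averaging gives

$$B_R(p)\to\frac1{\mu_s\mu_c}\int_0^{\mu_s}(\mu_c-l_-)\,ds=b(\lambda).$$

Continuity and monotonicity of $b$ follow from its definition. At $\lambda=0$ we have $l_-=\tau$, so $b(0)=B_{\max}/2$. Finally, $b(\lambda)>0$ exactly when $\omega_\lambda(s)<\mu_c+\sigma s$ for some $s\in[0,\mu_s]$. This is the condition $\lambda<\lambda_*$. ∎

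**Corollary 1.** Since $b(0)\ge1/2$, we can choose $\lambda>0$ with $b(\lambda)>\delta$. Theorem 3(b), with $p=2\lfloor\lambda R^4/2\rfloor+1$, gives the lower bound.

For the upper bound, Lemma 2 gives $\|F_k-f^*\|_{L^2}\le Ce^{-c\sqrt k}$. The density of $z$ is at least $e^{-C'R^2}$ on $Q_R$ for $R\ge1$. Take $k=\lceil C''R^4\rceil$ with $C''$ large. Theorem 1 applies at time $\alpha^{2k+1}$, and $\|f_t-f^*\|_{L^2}$ is nonincreasing in $t$. For large $\alpha$, it follows that

$$\int_{Q_R}(f_t-f^*)^2\,dz\le1\qquad\text{for all }t\ge\alpha^{2k+1}.$$

Sign errors within $Q_R\cap\{|\beta\cdot z|\ge1\}$ then have area at most $(\tanh1)^{-2}$. The remaining strip occupies a fraction $O(1/R)$ of the window. Thus $|\operatorname{bias}_R(f_t)|=O(1/R)$ at all these times, which is at most $\delta$ for $R\ge R_0$. ∎

## E Proof of Theorem 4

**(a)** For $t\gg\alpha^2$, Lemma 1 applies with $V=\operatorname{span}\{z_s,z_c\}$. The limit has coefficient vector $(\Sigma+\mu\mu^\top)^{-1}\mu$, a positive multiple of $\beta$.

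For $1\ll t\ll\alpha^2$, the lemma applies with $V=\operatorname{span}\{z_s\}$, since then $\|S^*(I-\Pi)\|=O(1/\alpha)$. The limit is a positive multiple of $z_s$.

**(b)** The identity $\kappa(v)-\kappa(-v)=v$ gives $K(x,x')-K(x,-x')=\langle x,x'\rangle$. The law of $z$ is symmetric, so for every odd $g$,

$$Tg(z)=\tfrac12\mathbb E_{z'}[\langle x,x'\rangle g(z')].$$

This function is again odd. Since $f^*$ is odd, the whole trajectory is that of (a) at half speed.

**(c)** We use the following fact (Bach, 2017, Appendix D). On the sphere $\mathbb S^2$, the integral operator with kernel $\mathbf 1_{\omega\cdot\omega'>0}$ acts on spherical harmonics of odd degree $n$ by a nonzero scalar of magnitude $\asymp n^{-3/2}$. Every smooth odd function $U$ on $\mathbb S^2$ is therefore the image of a function whose $L^2(\mathbb S^2)$ norm is at most $C\|U\|_{H^{3/2}}$.

Identify $x$ with $(1,x)/\|(1,x)\|\in\mathbb S^2$. For ReLU, (2) holds with $M=2^{1-L}$. Its second inequality shows that the restriction of $U$ to this hemisphere lies in $\mathcal H$, with norm at most $C\|U\|_{H^{3/2}}$.

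Given $g\in C_c^\infty(\mathbb R^2)$, take $U(x)=g(x_1,\alpha x_2)$ and extend it oddly to the sphere. For $\alpha\ge1$, its support in the $x$-plane stays in a fixed compact set. Hence

$$\|U\|_{H^{3/2}}^2\le\|U\|_{H^1}\|U\|_{H^2}=O(\alpha^{1/2}\cdot\alpha^{3/2})=O(\alpha^2).$$

Since $SU=g$, every such $g$ is reachable when $t\gg\alpha^2$. Lemma 1 with $V=L^2$ gives $f_t\to f^*$.

**(d)** The risk $\mathcal L(f)=\mathbb E\log(1+e^{-yf(z)})$ is convex and $1$-Lipschitz on $L^2$. Its minimizer is $2\beta\cdot z$, which lies in $V_1$. Convex gradient flow from zero satisfies

$$\mathcal L(f_t)\le\mathcal L(S\theta)+\frac{\|\theta\|^2}{2t}\qquad\text{for every }\theta\in\mathcal H.$$

By Appendix A, the reachable elements of $V_1$ are dense when $t\gg\alpha^2$. Hence $\mathcal L(f_t)\to\mathcal L(2\beta\cdot z)$.

By Pinsker's inequality, the excess risk is at least $\tfrac12\|\tanh(f_t/2)-f^*\|_{L^2}^2$. Thus $\operatorname{sign}f_t\to\operatorname{sign}f^*$ in measure on $Q_R$, and the bias tends to zero. ∎
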